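# Duplicate-invariant queries in Multiset Relational Algebra and order-invariant logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multiset Relational Algebra (MRA) that underlies core SPARQL, input multiplicities affect how often a tuple is returned, but never whether it is returned. We ask whether this property characterizes the set queries of MRA inside the algebra that also has arithmetic difference (EXCEPT ALL) but no duplicate elimination. It does if selections may use an order on the values, and it does not otherwise. Without an order, the set queries computed correctly for almost all multiplicities are exactly the order-invariant first-order queries. Those computed correctly for all multiplicities lie strictly between first-order and order-invariant logic, and we characterize them by a logic with restricted counting. These results persist when piecewise polynomial operators on multiplicities are added, unless a constant multiple of duplicate elimination becomes definable. In that case all the characterizations fail.

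## 1 Introduction

A multiset database records which facts hold and how many copies of each are stored. Often only the first piece of information is meaningful, because the copies are left over from earlier projections and unions. The set of tuples that a query returns should then be independent of the number of copies. We call such a query *duplicate-invariant*.

Angles, Gutierrez and Hernández [4] identified the algebra behind the multiset semantics of core SPARQL and of non-recursive Datalog with safe negation. This algebra, MRA, has selection, projection, renaming, join, arithmetic union and filter difference. They contrast its coherence with the larger collection of operators in SQL, and they leave open which multiset operators a language ought to have. Duplicate invariance is one precise form of this coherence: every MRA expression has it, and computes a first-order set query.

To see what changes with arithmetic difference, consider unary relations $R$ and $S$.

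- The expression $\pi_\emptyset(R)-\pi_\emptyset(S)$ tests whether $R$ has more values than $S$, provided there are no duplicates. This query is not first-order. The expression gives the wrong answer for $R=\{\!\{a,a,a\}\!\}$ and $S=\{\!\{b,c\}\!\}$.
- The expression $(R(x)\Join R(x)\Join R(y))-(R(x)\Join R(y)\Join R(y))$ returns the pairs $(a,b)$ of values of $R$ such that $a$ has more copies than $b$.

Neither expression is duplicate-invariant, but both may occur inside a larger expression that is. This leads to the question of the article. *Can a duplicate-invariant use of the operators missing from MRA compute anything that MRA cannot?*

**Related Work.** We begin with algebras for multisets. Dayal et al. [11] and Albert [2] studied the operators and their laws. Grumbach and Milo [15] and Libkin and Wong [19] studied their expressive power, including their ability to compare cardinalities. Console et al. [10] determined the relationships among the fragments of the bag algebra. Bertossi et al. [8] discussed the obstacles to expressing multiset intersection and difference in Datalog. Badia et al. [5] proved versions of Codd's theorem over semirings, for an algebra that includes duplicate elimination.

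It is known that the other standard operators do not define duplicate elimination [10, 15]. That is a statement about output multiplicities. It does not say which set queries can be answered without duplicate elimination.

Next, consider the relation between multisets and logic. Libkin [18] showed that no Tarskian multiset semantics agrees with both intersection and arithmetic difference. Gatterbauer [13] gave a counting semantics for a relational calculus, proved that its queries are duplicate-invariant, and observed that arithmetic difference is not. Green et al. [14] described multiplicities in the positive algebra by provenance polynomials, and Amsterdamer et al. [3] showed limits to extending provenance to difference. We study the converse direction, from these semantic properties back to a language. We know of no earlier result of that kind for the algebra with arithmetic difference.

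Finally, our proofs borrow several ideas. Multiplicities that are eventually polynomial in one parameter were used for inexpressibility in [15, 19]. Replacing arithmetic by an order, through a choice of widely spaced numbers, is the idea behind generic collapse for constraint databases [6, 20]. The logics there have no sums over the database, whereas projection is such a sum. Libkin [16] studied invariant queries in counting logics with preorders. Our separations adapt Gurevich's Boolean algebra query (see [17, Chapter 5]) and the twisting technique of Cai et al. [9]. Eickmeyer and Grohe [12] combined these two constructions, and they also obtained orders from randomness.

**Objectives and Contributions.** Let BA be MRA with arithmetic difference. It expresses every operator in Table 1 of [4]. Our objective is to determine its duplicate-invariant queries. The contributions are as follows.

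(1) The set queries that BA computes for *all* multiplicities are exactly the invariant queries of *tie logic*. This is first-order logic with a total preorder and with counting inside the classes of the preorder (Theorem 6.4).

(2) The set queries that BA computes for *almost all* multiplicities are exactly the order-invariant first-order queries (Theorem 7.3). This describes order-invariant logic without mentioning an order.

(3) If selections may use an order on the values, both classes are the set queries of MRA. In that setting, a BA expression is equivalent to an MRA expression, multiplicities included, if and only if it has provenance polynomials (Theorem 8.1).

(4) Results (1)–(3) hold for an extension of BA by piecewise polynomial operators if and only if the extension defines no constant multiple of duplicate elimination (Theorem 8.3).

(5) The class in (1) strictly contains first-order logic. It misses a query that BA computes both on duplicate-free databases and, by another expression, for almost all multiplicities (Theorem 9.3).

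*Table 1. The set queries computed by each language. Here $\mathrm{FO}\subsetneq\mathrm{TL}_{\rm inv}\subsetneq\mathrm{FO}_{\rm inv}$.*

| Correct for | MRA | BA | MRA or BA with comparisons |
|---|---|---|---|
| all multiplicities | FO | invariant tie logic, $\mathrm{TL}_{\rm inv}$ | FO[<] |
| almost all multiplicities | FO | order-invariant logic, $\mathrm{FO}_{\rm inv}$ | FO[<] |

Section 2 fixes notation. Sections 3 and 4 define the algebras and the logic. Section 5 proves the normal form on which the upper bounds rest. Sections 6 to 8 prove the equivalences, Section 9 proves the separations, and Section 10 concludes. Two technical claims are proved in the appendix.

## 2 Preliminaries

### 2.1 Multiset databases and MRA

A schema is a finite set of relation names, each with at least one attribute. A *set database* $I$ is a nonempty finite set of facts over an infinite set $\mathbf C$ of constants. Its active domain is $\operatorname{adom}(I)$. A *multiset database* is a pair $(I,w)$, where the *weighting* $w:I\to\mathbb N^+$ gives the cardinality of each fact.

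We write $E^{I,w}(t)$ for the cardinality of a tuple $t$ in the result of an expression $E$, and $\operatorname{set}(E^{I,w})$ for the underlying set. The operators of MRA are those of [4]:

- Selection $\sigma_\psi$ keeps the tuples that satisfy $\psi$, a Boolean combination of equalities between attributes and constants.
- Projection $\pi_X$ adds the cardinalities of tuples that agree on $X$. The set $X$ may be empty.
- Renaming replaces an attribute by a new one.
- Natural join $\Join$ multiplies cardinalities, and union $\cup$ adds them.
- Filter difference $E_1\setminus E_2$ keeps, with their cardinalities, the tuples of $E_1$ that do not occur in $E_2$.

For expressions with the same attributes, let $E\ltimes G$ abbreviate $E\setminus(E\setminus G)$. It keeps, with their cardinalities in $E$, the tuples that occur in $G$. We write $cE$ for the union of $c$ copies of $E$. An empty union stands for an expression of the form $E\setminus E$.

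In $\mathrm{MRA}_<$, the set $\mathbf C$ has a fixed linear order $<$, which selection formulas may use. The subscript has the same meaning for the other algebras.

### 2.2 Computing set queries

A *set query* $Q$ maps each $I$ to a set of tuples over $\operatorname{adom}(I)$. FO denotes first-order logic, with constants and with variables ranging over the active domain. FO[<] may also use the order of $\mathbf C$. We identify a logic with the class of set queries that it defines.

**Definition 2.1 (Computing a set query).** An expression $E$ is *correct for $Q$ on $(I,w)$* if $\operatorname{set}(E^{I,w})=Q(I)$. We say that $E$ computes $Q$

- *always*, if it is correct on every $(I,w)$;
- *almost surely*, if for every $I$ the fraction of weightings in $\{1,\dots,N\}^I$ on which it is correct tends to $1$ as $N\to\infty$;
- *on sets*, if it is correct whenever all cardinalities in the input are $1$.

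For a language $\mathcal L$, the resulting classes of set queries are $\mathrm{All}(\mathcal L)$, $\mathrm{Almost}(\mathcal L)$ and $\mathrm{Sets}(\mathcal L)$. An expression is *duplicate-invariant* if it always computes some set query.

Unlike the simulations of [4], these notions do not allow the database to be translated.

**Lemma 2.2.** (a) Every MRA expression always computes an FO query.

(b) Let $G_1,\dots,G_r$ be expressions of any extension of MRA, with $r\ge0$. Let $\varphi$ be an FO formula that may use their underlying sets as additional relations. Some expression built with MRA operators from the $G_i$ and the relation names has, on every $(I,w)$, the underlying set defined by $\varphi$.

Both statements also hold for $\mathrm{MRA}_<$ and FO[<].

*Proof.* Taking underlying sets turns each MRA operator into the corresponding operator of set relational algebra. The active domain is the underlying set of the union of all one-column projections. Now apply Codd's theorem [1]. ∎

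## 3 The Bag Algebra (BA) and its extensions

An *operator* is a function $f:\mathbb N^k\to\mathbb N$ with $f(0,\dots,0)=0$. It applies to expressions with the same attributes, by
$$f(E_1,\dots,E_k)^{I,w}(t)=f\big(E_1^{I,w}(t),\dots,E_k^{I,w}(t)\big).$$
Arithmetic difference $E_1-E_2$ is the operator $\max(x-y,0)$. Duplicate elimination is $\delta(x)=\min(x,1)$.

The language BA is MRA with arithmetic difference. It defines min-intersection as $R-(R-S)$ and max-union as $R\cup(S-R)$. For a set $F$ of operators, $\mathrm{BA}[F]$ is BA extended by $F$.

**Definition 3.1 (Piecewise polynomial operator).** Given $m\ge1$ and $g_1,\dots,g_r\in\mathbb Z[x_1,\dots,x_k]$, a *piece* is the set of points of $\mathbb N^k$ with prescribed residues modulo $m$ and prescribed signs of $g_1,\dots,g_r$. An operator is *piecewise polynomial* if, for some such data, it agrees on each piece with a polynomial over $\mathbb Q$.

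**Definition 3.2 (Admissible set).** A set $F$ *eliminates duplicates* if, for some integer $c\ge1$, an expression of $\mathrm{BA}[F]$ over one unary relation $R$ is equivalent to $c\,\delta(R)$. It is *admissible* if its operators are piecewise polynomial and it does not eliminate duplicates.

**Example 3.3.** The empty set is admissible, because BA preserves the divisibility of all cardinalities by any fixed integer. The set $\{\lfloor x/2\rfloor,\binom x2,x\bmod 2\}$ is also admissible: on multiples of a high power of $2$, each application loses at most one factor $2$. The operator $f(x)=\max(x-1,0)$ eliminates duplicates, since $R-f(R)=\delta(R)$.

## 4 Tie Logic (TL)

Formulas of TL are evaluated on pairs $(I,\preceq)$, where $\preceq$ is a total preorder on $\operatorname{adom}(I)$. We write $a\sim b$ if $a\preceq b$ and $b\preceq a$, and extend this notation componentwise to tuples. The classes $[a]$ of $\sim$ are called *ties*.

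**Definition 4.1 (Tie logic).** TL extends FO by atoms $x\preceq y$ between variables and by formulas
$$\sum_{j=1}^r c_j\cdot\#\{\bar y\sim\bar z:\varphi_j\}>0. \tag{1}$$
Here the $c_j$ are integers, the $\varphi_j$ are TL formulas, $\bar y$ is a list of distinct variables, and $\bar z$ is a list of the same length that is disjoint from $\bar y$. The $j$-th count is the number of values of $\bar y$ that satisfy both $\bar y\sim\bar z$ and $\varphi_j$. The formula binds $\bar y$.

All the counts in (1) range over the same product of ties. In particular, (1) does not compare the sizes of two different ties.

Let FO[$\preceq$] be TL without (1). The class $\mathrm{TL}_{\rm inv}$ consists of the set queries $Q$ for which one TL formula defines $Q(I)$ on every $(I,\preceq)$. The class $\mathrm{FO}_{\rm inv}$ of *order-invariant* queries is defined in the same way from FO[$\preceq$], with $\preceq$ ranging over linear orders only.

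**Lemma 4.2 (Small ties).** For every $b\ge1$, each TL formula is equivalent to an FO[$\preceq$] formula on the pairs $(I,\preceq)$ whose ties have at most $b$ elements.

*Proof.* Use induction on the formula. Each count in (1) is at most $b^{|\bar y|}$, and each of its possible values is expressed by a first-order formula. ∎

## 5 Normalization of BA expressions

This section shows that, on suitable weightings, an expression behaves like one layer of Datalog rules with rational coefficients and TL conditions.

### 5.1 Steep points

Let $\Gamma$ be a nonempty finite linearly ordered set of indeterminates. Order the monomials first by degree. Within one degree, list the factors of each monomial in decreasing order and compare the lists lexicographically. For $p\in\mathbb Q[\Gamma]$, let $\operatorname{sgn}p$ be the sign of the coefficient of its largest monomial, with $\operatorname{sgn}0=0$.

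For a finite set $P\subseteq\mathbb Q[\Gamma]$ and an integer $M\ge1$, let
$$\mathrm{St}(P,M)=\{u\in(M\mathbb N^+)^\Gamma : p(u)\text{ has sign }\operatorname{sgn}p\text{ for every }p\in P\}.$$
A statement holds *for all steep $u$* if it holds on some set $\mathrm{St}(P,M)$. If finitely many statements hold for all steep $u$, so does their conjunction.

A subset of $\mathbb N^\Gamma$ has *positive density* if, for all large $N$, it contains at least a fixed positive fraction of $\{1,\dots,N\}^\Gamma$.

**Lemma 5.1.** Every set $\mathrm{St}(P,M)$ has positive density and contains all positive integer multiples of some point. Only the zero polynomial vanishes on it.

*Proof.* We may assume $0\notin P$. Let $\Gamma=\{X_0<\dots<X_{n-1}\}$, and let $b\ge2$ exceed all degrees in $P$. Substituting $s^{b^i}$ for $X_i$ sends the monomials of any fixed degree below $b$ to distinct powers of $s$, preserving their order. Hence, for large $s$, the top-degree homogeneous part of each $p\in P$ has sign $\operatorname{sgn}p$ at the point $(s^{b^i})_i$. Claim 1 in the appendix gives the first assertion. The second follows because a nonzero polynomial of degree $d$ vanishes on at most a fraction $d/N$ of $\{1,\dots,N\}^\Gamma$. ∎

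Let $f$ be piecewise polynomial with data $m,g_1,\dots,g_r$. For $s\in\{-1,0,1\}^r$, let $q_s$ be the polynomial chosen for the piece with signs $s$ and all residues zero. Put $q_s=0$ if that piece is empty.

**Lemma 5.2 (No constant terms).** Let $f$ belong to an admissible set $F$. Let $p_1,\dots,p_k\in\mathbb Q[\Gamma]$ have constant term zero and satisfy $\operatorname{sgn}p_i\ge0$. Put $s_j=\operatorname{sgn}g_j(p_1,\dots,p_k)$. Then
$$f(p_1(u),\dots,p_k(u))=q_s(p_1(u),\dots,p_k(u))$$
for all steep $u$, and $q_s$ has constant term zero.

*Proof.* Let $P$ consist of the $p_i$ and the $g_j(p_1,\dots,p_k)$. Let $M$ be $m$ times a common denominator of the coefficients of the $p_i$. For $u\in\mathrm{St}(P,M)$, every $p_i(u)$ is a nonnegative multiple of $m$. So the arguments of $f$ lie in the piece of $q_s$, which proves the identity.

Choose $v$ with $xv\in\mathrm{St}(P,M)$ for all integers $x\ge1$, and put $a_i(x)=p_i(xv)$. Each $a_i$ has integer coefficients, has constant term zero, and is nonnegative on $\mathbb N$. Joins define the positive powers of a unary relation $R$. Hence $a_i(R)$ is definable in BA, as the arithmetic difference of its positive and negative terms. Therefore $h(x)=f(a_1(x),\dots,a_k(x))$ is definable in $\mathrm{BA}[F]$.

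Let $e(x)=q_s(a_1(x),\dots,a_k(x))$. Then $h(x)=e(x)$ for $x\ge1$, while $h(0)=0$. Suppose that $e(0)=q_s(0)\ne0$. Choose an integer $\ell$, possibly negative, with $\ell e\in\mathbb Z[x]$ and $c=\ell e(0)>0$. For every $x\in\mathbb N$,
$$\ell h(x)-\ell\,\big(e(x)-e(0)\big)=c\,\delta(x).$$
The left side is an integer combination of $h(x),x,x^2,\dots$. One more arithmetic difference thus defines $c\,\delta(R)$, which contradicts admissibility. ∎

### 5.2 Flat programs

**Definition 5.3 (Flat program).** A *rule* over a list of attributes has the form
$$c:\quad\bar y_0\leftarrow R_1(\bar y_1),\dots,R_d(\bar y_d),\ \varphi .$$
Here $c\in\mathbb Q$, $d\ge1$, and all variables in $\bar y_1,\dots,\bar y_d$ are distinct. The *head* $\bar y_0$ lists distinct variables among them, one for each attribute. The *guard* $\varphi$ is a TL formula whose free variables are also among them. A *flat program* is a finite list of rules over the same attributes.

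Fix $(I,\preceq)$. The *profile* of a fact $A=R(a_1,\dots,a_k)$ is the indeterminate $X_A$ indexed by $(R,[a_1],\dots,[a_k])$. Let $\Gamma$ be the set of profiles of the facts of $I$. We order it lexicographically, using a fixed order on relation names.

A point $u\in(\mathbb N^+)^\Gamma$ gives the weighting $w_u(A)=u(X_A)$. If $\preceq$ is linear, distinct facts have distinct profiles, and we identify $u$ with $w_u$.

A flat program $\Pi$ assigns to each tuple $t$ over $\operatorname{adom}(I)$ the polynomial
$$\Pi_t=\sum_{\text{rules}}c\,\sum_\theta X_{R_1(\theta\bar y_1)}\cdots X_{R_d(\theta\bar y_d)}.$$
The inner sum ranges over the substitutions $\theta$ that send the atoms into $I$, satisfy the guard, and send the head to $t$. Note that $\Pi_t$ has constant term zero.

**Lemma 5.4 (Closure).** The polynomial-valued relations defined by flat programs are closed under rational linear combinations, projection, renaming, join, and restriction to the tuples that satisfy a TL formula.

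*Proof.* For linear combinations, rescale and concatenate the rules. For projection, shorten the heads, and for renaming, relabel them. For restriction, add the formula to each guard.

For a join, combine every pair of rules after renaming their variables apart. Multiply the coefficients, concatenate the atoms, and conjoin the guards. For each shared attribute, equate its two head variables in the guard and keep the first one in the head. ∎

**Lemma 5.5 (Definability of signs).** Let $\Pi$ be a flat program, $\kappa\in\mathbb Q$ and $s\in\{-1,0,1\}$. Some TL formula defines, on every $(I,\preceq)$, the tuples $t$ with $\operatorname{sgn}(\Pi_t+\kappa)=s$.

*Proof.* Let $\beta=(S_1(\bar z_1),\dots,S_d(\bar z_d))$ be a list of atoms with distinct variables $\bar z$. When these atoms are instantiated as facts of $I$, let $X_\beta$ be the product of their profiles. We first express the coefficient of $X_\beta$ in $\Pi_{\bar x}$.

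Take a rule $\rho$ with atoms $R_1(\bar y_1),\dots,R_d(\bar y_d)$ and coefficient $c_\rho$. Take a permutation $\alpha$ with $R_i=S_{\alpha(i)}$ for all $i$. Rename $\bar y_i$ as $\bar v_{\alpha(i)}$, where $\bar v$ is a fresh copy of $\bar z$. Let $\psi_{\rho,\alpha}(\bar x,\bar v,\bar z)$ state that:

- the atoms and the guard of $\rho$ hold, and its head equals $\bar x$;
- in a fixed enumeration of the permutations, no permutation before $\alpha$ rearranges the profiles of $\beta$ into the same sequence as $\alpha$ does.

The second condition is a Boolean combination of formulas $z\sim z'$.

A substitution contributes to $X_\beta$ exactly when its sequence of profiles is a rearrangement of that of $\beta$. It is then counted for exactly one $\alpha$. So the coefficient is
$$\sum_{\rho,\alpha}c_\rho\cdot\#\{\bar v\sim\bar z:\psi_{\rho,\alpha}\}. \tag{2}$$
After clearing denominators, its sign is expressible in TL.

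The degree of $\Pi_t$ is bounded by the length of the longest rule. Thus finitely many lists $\beta$ suffice to quantify over its monomials. The comparison of $X_\beta$ with $X_{\beta'}$ is a Boolean combination of $\preceq$-atoms. We can therefore express that $\Pi_t=0$, and that the largest monomial with a nonzero coefficient has a given sign. Finally, $\operatorname{sgn}(\Pi_t+\kappa)$ is the sign of $\kappa$ if $\Pi_t=0$, and is $\operatorname{sgn}\Pi_t$ otherwise. ∎

### 5.3 The normal form

**Lemma 5.6 (Normal form).** Let $F$ be admissible and $E\in\mathrm{BA}[F]$. There are a flat program $\Pi$ and a TL formula $\varphi_E$ such that, for every $(I,\preceq)$ and all steep $u$:

1. $E^{I,w_u}(t)=\Pi_t(u)$ for every tuple $t$ over $\operatorname{adom}(I)$;
2. $\varphi_E$ defines $\operatorname{set}(E^{I,w_u})$ on $(I,\preceq)$.

The same holds for $\mathrm{BA}_<[F]$ when formulas may also use $<$.

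*Proof.* We construct $\Pi$ by induction on $E$. A relation name $R$ gives the rule $1:\bar y\leftarrow R(\bar y)$. Selection, projection, renaming, join and union are covered by Lemma 5.4.

Both difference operators are piecewise polynomial, and adding them to $F$ does not change the language. It remains to treat $E=f(E_1,\dots,E_k)$ with $f\in F$. Let $\Pi^1,\dots,\Pi^k$ be the programs of the arguments. Their values at steep points are cardinalities, so $\operatorname{sgn}\Pi^i_t\ge0$.

A join over equal attribute sets is a pointwise product. By Lemma 5.4, every polynomial in $\Pi^1,\dots,\Pi^k$ with constant term zero is therefore given by a flat program. Apply Lemma 5.5 to the programs for $g_j-g_j(0)$, with $\kappa=g_j(0)$. For each sign vector $s$, we obtain a formula $\chi_s$ stating that
$$\operatorname{sgn}g_j(\Pi^1_t,\dots,\Pi^k_t)=s_j\quad\text{for all }j.$$

Let $\Pi$ be the sum, over all $s$ with $q_s(0)=0$, of the restriction of $q_s(\Pi^1,\dots,\Pi^k)$ to $\chi_s$. By Lemma 5.2, no other sign vector occurs, and item 1 holds for each $t$. There are finitely many $t$, so it holds for all of them at once.

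For item 2, let $\varphi_E$ express $\operatorname{sgn}\Pi_t=1$, using Lemma 5.5. ∎

## 6 Equivalence between duplicate invariance and invariant tie logic

In Sections 6 and 7, $F$ is an admissible set.

### 6.1 From BA[F] to TL

**Lemma 6.1.** $\mathrm{All}(\mathrm{BA}[F])\subseteq\mathrm{TL}_{\rm inv}$.

*Proof.* Let $E$ always compute $Q$, and take any $(I,\preceq)$. By Lemmas 5.1 and 5.6, there is a point $u$ such that $\varphi_E$ defines $\operatorname{set}(E^{I,w_u})$. This set is $Q(I)$. ∎

### 6.2 From TL to BA

Here the weighting is arbitrary, and we extract a preorder from it. Let $W(x)$ be the union, over all relation names $R$ and positions $i$, of $2^i$ copies of the $i$-th column projection of $R$, renamed to $x$. The cardinality $W(a)$ is positive exactly when $a\in\operatorname{adom}(I)$. Define
$$a\preceq_w b\iff W(a)\le W(b).$$

**Lemma 6.2.** For every TL formula $\varphi$ there is a BA expression whose underlying set, on every $(I,w)$, is the set that $\varphi$ defines on $(I,\preceq_w)$.

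*Proof.* We use induction on $\varphi$. The expression
$$(W(x)\Join W(x)\Join W(y))-(W(x)\Join W(y)\Join W(y))$$
returns the pairs of active values that violate $x\preceq_w y$. Together with Lemma 2.2(b), this handles atoms, connectives and quantifiers.

Consider a formula (1) with free variables $\bar x$, which include $\bar z$. Let $G_j$ be an expression over $\bar x\bar y$ for the formula $\bar y\sim\bar z\wedge\varphi_j$. Let $K$ be the join of $W(v)$ over all variables $v$ in $\bar x\bar y$, and put $K_j=\pi_{\bar x}(K\ltimes G_j)$. Since $W$ is constant on ties, the cardinality of $\bar x$ in $K_j$ is
$$\prod_i W(x_i)\cdot\prod_i W(z_i)\cdot\#\{\bar y\sim\bar z:\varphi_j\}.$$
The first two factors are positive and do not depend on $j$. So the required expression is
$$\Big(\bigcup_{c_j>0}c_jK_j\Big)-\Big(\bigcup_{c_j<0}|c_j|K_j\Big).\qquad∎$$

**Lemma 6.3.** $\mathrm{TL}_{\rm inv}\subseteq\mathrm{All}(\mathrm{BA})$.

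*Proof.* An invariant formula for $Q$ defines $Q(I)$ on $(I,\preceq_w)$ for every $w$. Apply Lemma 6.2. ∎

### 6.3 The two classes coincide

Lemmas 6.1 and 6.3 give the first characterization.

**Theorem 6.4.** For every admissible $F$, including $F=\emptyset$, we have $\mathrm{All}(\mathrm{BA}[F])=\mathrm{TL}_{\rm inv}$.

## 7 Equivalence between almost sure invariance and order invariance

### 7.1 From BA[F] to order-invariant logic

**Lemma 7.1.** $\mathrm{Almost}(\mathrm{BA}[F])\subseteq\mathrm{FO}_{\rm inv}$.

*Proof.* Let $E$ compute $Q$ almost surely. By Lemma 4.2, $\varphi_E$ is equivalent on linear orders to an FO[$\preceq$] formula.

Fix $I$ and a linear order $\preceq$. By Lemmas 5.1 and 5.6, the weightings $w$ for which $\varphi_E$ defines $\operatorname{set}(E^{I,w})$ have positive density. Hence $E$ is correct on one of them, and $\varphi_E$ defines $Q(I)$. ∎

### 7.2 From order-invariant logic to BA

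**Lemma 7.2.** Every query in $\mathrm{FO}_{\rm inv}$ has a BA expression that is incorrect on at most a fraction $\binom n2/N$ of $\{1,\dots,N\}^I$, where $n=|\operatorname{adom}(I)|$.

*Proof.* Apply Lemma 6.2 to an order-invariant formula. The resulting expression is correct whenever $\preceq_w$ is linear.

Let $a\ne b$ be active values, and take a fact containing $a$. The coefficient of its weight in $W(a)$ is the sum of $2^i$ over the positions of $a$ in that fact. The positions of $b$ form a different set, so the coefficient in $W(b)$ is different. Thus $W(a)-W(b)$ is a nonzero linear form in $w$, and it vanishes with probability at most $1/N$. Sum over all pairs. ∎

### 7.3 The two classes coincide

Lemmas 7.1 and 7.2 give the second characterization.

**Theorem 7.3.** For every admissible $F$, including $F=\emptyset$, we have $\mathrm{Almost}(\mathrm{BA}[F])=\mathrm{FO}_{\rm inv}$.

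Results on order invariance now transfer to multisets. For example, every order-invariant sentence is equivalent to an FO sentence on finite labelled trees [7]. So the same holds for every Boolean query that BA computes almost surely.

## 8 Equivalence with MRA on ordered domains

### 8.1 Two characterizations of MRA

An expression $E$ *has provenance polynomials* if, for every $I$ and $t$, the function $w\mapsto E^{I,w}(t)$ on $(\mathbb N^+)^I$ is a polynomial with coefficients in $\mathbb N$. Nothing is assumed about how this polynomial depends on $I$ and $t$.

**Theorem 8.1.** Let $F$ be admissible.

(a) $\mathrm{All}(\mathrm{BA}_<[F])=\mathrm{Almost}(\mathrm{BA}_<[F])=\mathrm{All}(\mathrm{MRA}_<)=\mathrm{FO}[<]$.

(b) An expression of $\mathrm{BA}_<[F]$ is equivalent to an $\mathrm{MRA}_<$ expression, cardinalities included, if and only if it has provenance polynomials.

*Proof.* Throughout, let $\preceq$ be the order of $\mathbf C$ restricted to the active domain.

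(a) The proof of Lemma 7.1 gives $\mathrm{Almost}(\mathrm{BA}_<[F])\subseteq\mathrm{FO}[<]$. Lemma 2.2 gives $\mathrm{FO}[<]=\mathrm{All}(\mathrm{MRA}_<)$. The remaining inclusions are immediate.

(b) Every $\mathrm{MRA}_<$ expression has provenance polynomials, by induction. For $E_1\setminus E_2$, use that membership in $E_2$ does not depend on $w$.

Conversely, let $E$ have provenance polynomials, and let $\Pi$ be its normal form. The provenance polynomial of $t$ agrees with $\Pi_t$ at all steep points, so the two are equal by Lemma 5.1. Thus $E^{I,w}(t)=\Pi_t(w)$ for every $w$, and $\Pi_t$ has coefficients in $\mathbb N$. The rules of $\Pi$ may still have negative or fractional coefficients, so we replace them.

Each count in (2) is now $0$ or $1$. Hence (2) ranges over a finite set that depends only on $\Pi$, and each of its values is definable in FO[<]. Take each list of atoms $\beta$ from the proof of Lemma 5.5, one for each sequence of relation names. Take each list $\bar z_0$ of distinct variables of $\beta$ whose length is the arity of $E$, and each positive integer $c$ in that finite set. Form the rule $c:\bar z_0\leftarrow\beta,\varphi$, where $\varphi$ states that:

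- the facts of $\beta$ are in nondecreasing order;
- in a fixed enumeration of the possible heads for $\beta$, the list $\bar z_0$ is the first one with its value;
- the coefficient of $X_\beta$ in $\Pi_{\bar z_0}$ is $c$.

A monomial of $\Pi_t$ has exactly one sorted list of facts. It arises from some rule of $\Pi$, so $t$ can be read from distinct positions of that list. The new rules therefore produce it exactly once, with the right coefficient, and they produce nothing else.

Each new rule is, after renaming, the expression
$$c\,\pi_{\bar z_0}\big((S_1(\bar z_1)\Join\dots\Join S_d(\bar z_d))\ltimes G\big),$$
where $G$ comes from $\varphi$ by Lemma 2.2(b). The union of these expressions is equivalent to $E$. ∎

Let $\mathrm{More}$ be the Boolean query "the unary relation $R$ has more distinct values than the unary relation $S$". It is not in FO[<]. Otherwise, placing all values of $R$ below those of $S$, in an interval free of the constants of the formula, would give a first-order definition of the nonregular language $\{a^ib^j:i>j\}$.

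**Corollary 8.2.** For admissible $F$, no expression of $\mathrm{BA}_<[F]$ computes $\mathrm{More}$, even almost surely.

So the first expression of the introduction cannot be repaired within BA. Applying DISTINCT to the final result does not help, because it leaves the underlying set unchanged.

### 8.2 A dichotomy for operators

**Theorem 8.3.** Let $F$ be a set of piecewise polynomial operators. If $F$ does not eliminate duplicates, the conclusions of Theorems 6.4, 7.3, 8.1(a) and 8.1(b) all hold. If it does, they all fail.

*Proof.* The first case has been proved. In the second, the expression
$$G=\pi_\emptyset(c\,\delta(R))-\pi_\emptyset(c\,\delta(S))$$
is definable in $\mathrm{BA}[F]$ and always computes $\mathrm{More}$. Since $\mathrm{TL}_{\rm inv}\subseteq\mathrm{FO}_{\rm inv}\subseteq\mathrm{FO}[<]$, the first three conclusions fail. The expression $R\ltimes(R\Join G)$ has provenance polynomials, and it is nonempty exactly when $\mathrm{More}$ holds. By Lemma 2.2(a), it has no equivalent in $\mathrm{MRA}_<$. ∎

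*Note.* The dichotomy does not extend to arbitrary operators. Let $e(x)=2^x$ for $x>0$. Let $h(x,y)=x/y$ when this is a positive integer whose $2$-adic valuation is at least that of $y$. Let both operators be $0$ elsewhere. They preserve divisibility by each power of $2$, so they do not eliminate duplicates. Yet for $T=e(\pi_\emptyset(R)\cup\pi_\emptyset(S))$, the expressions $h(R\Join T,R)$ and $h(S\Join T,S)$ give all values of $R$ and $S$ one common cardinality. Hence $\mathrm{More}\in\mathrm{All}(\mathrm{BA}[e,h])$.

## 9 Separations on unordered domains

### 9.1 A duplicate-invariant query outside MRA

Let $\mathrm{In}$ be a binary relation, and let $U$ be its first column. Call $\mathrm{In}$ *complete* if $U\neq\emptyset$ and every nonempty subset of $U$ has the form $\{x:\mathrm{In}(x,s)\}$. This is a first-order condition, since it suffices to require the singletons and closure under binary unions.

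Suppose that $\mathrm{In}$ is complete and $Z\subseteq U$ is definable. Then we can express that $Z$ meets an even number of ties, without further counting. Either $Z$ is empty, or there is an $s$ such that membership in $s$:

- is constant on each tie within $Z$;
- holds on the first of these ties and fails on the last;
- alternates between consecutive ones.

We call this the *parity test*. For linear orders it is Gurevich's construction.

**Lemma 9.1.** The query "$\mathrm{In}$ is complete and $|U|$ is even" belongs to $\mathrm{TL}_{\rm inv}$ but not to FO.

*Proof.* Assume that $\mathrm{In}$ is complete. For $z\in U$, the set $[z]\cap U$ has even size exactly when some $s$ satisfies
$$\#\{y\sim z:U(y)\wedge\mathrm{In}(y,s)\}=\#\{y\sim z:U(y)\wedge\neg\mathrm{In}(y,s)\}.$$
Let $Z$ consist of the $z\in U$ for which there is no such $s$. For every preorder, $|U|$ is even exactly when $Z$ meets an even number of ties. The parity test expresses this.

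No FO sentence expresses that a finite Boolean algebra has an even number of atoms (Gurevich; see [17, Chapter 5]). An FO definition of our query would give one, by reading $\mathrm{In}(x,s)$ as "$x$ is an atom below or equal to $s$". ∎

### 9.2 A query computed almost surely and on sets, but not always

A *cylinder* is a set database over $\mathrm{Ord},\mathrm{In},\mathrm{Cell},H,D,K$ that satisfies the following first-order conditions.

1. $\mathrm{Ord}$ is a reflexive linear order on a nonempty set $J$, whose elements we number $0,1,\dots$. The relation $\mathrm{In}$ is complete.
2. $\mathrm{Cell}$ is the graph of a function from a set $V$ to $J\times U$, with exactly two preimages for each pair. These preimages form the *cell* $(j,x)$. The union of the cells $(j,x)$ over $x\in U$ is *row* $j$.
3. $H$ is a permutation of $V$ that maps each cell onto a cell of the same row.
4. $D$ is a function on all rows but the last. It maps each cell $(j,x)$ onto the cell $(j+1,x)$.
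5. $K$ consists of one element from each cell of row $0$, and $H(K)=K$.
6. In each row but the last, exactly two elements $v$ satisfy $D(H(v))\ne H(D(v))$.

Let $\mathrm{Cyl}$ be the query "the database is a cylinder and $|J|$ is even".

**Lemma 9.2.** $\mathrm{Cyl}$ belongs to $\mathrm{Sets}(\mathrm{BA})$ and to $\mathrm{FO}_{\rm inv}$, but not to $\mathrm{TL}_{\rm inv}$.

*Proof.* *On sets.* The number $|J|$ is even exactly when some $j\in J$ has as many elements $\le j$ as elements $>j$. On a duplicate-free database, these two numbers are the cardinalities of $j$ in a projection of $\mathrm{Ord}$ and in a projection of its strict part. They are equal exactly when $j$ occurs in neither of the two arithmetic differences. Now use Lemma 2.2(b).

*With an order.* Let $H_j$ be the restriction of $H$ to row $j$. By condition 5, $H_0$ consists of two copies of one permutation, so it is even. By condition 6, $D^{-1}H_{j+1}D$ differs from $H_j$ by a transposition. Hence $H_j$ has sign $(-1)^j$, and $|J|$ is even exactly when $H$ is odd on the last row.

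Given a linear order, call a cell *crossed* if $H$ reverses the order of its two elements. A permutation that maps cells to cells and crosses none is again two copies of one permutation. So $H_j$ is odd exactly when row $j$ has an odd number of crossed cells. The crossed cells of the last row correspond to a definable subset of $U$, and the parity test applies.

*Not for all preorders.* Let $I_{m,n}$ have $J=\{0,\dots,m-1\}$, $U=\mathbb Z_n$, one element for each nonempty subset of $U$, and $V=J\times U\times\mathbb Z_2$. These four sorts are disjoint, and they avoid the constants of the formula under consideration. Give $\mathrm{Ord}$, $\mathrm{In}$ and $\mathrm{Cell}$ their evident meanings, and put
$$H(j,x,b)=(j,x+1,b+\varepsilon(j,x)),\qquad D(j,x,b)=(j+1,x,b),\qquad K=\{(0,x,0):x\in U\}.$$
Here $\varepsilon(j,x)=1$ if $j$ is odd and $x=0$, and $\varepsilon(j,x)=0$ otherwise. This is a cylinder. The two elements of condition 6 are those of the cell $(j,0)$.

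Define $\preceq$ by placing the four sorts one after another. Order $J$ and $U=\{0,\dots,n-1\}$ naturally. Order the subsets linearly, in a way that depends only on $n$. Preorder $V$ lexicographically by $(j,x)$.

All ties have at most two elements. If $\mathrm{Cyl}$ were in $\mathrm{TL}_{\rm inv}$, Lemma 4.2 would give an FO[$\preceq$] sentence that is true in every $(I_{2n,n},\preceq)$ and false in every $(I_{2n+1,n},\preceq)$. Claim 2 in the appendix shows that there is no such sentence. ∎

### 9.3 The inclusions are strict

Combining Lemmas 9.1 and 9.2 with Lemma 2.2 and Theorems 6.4 and 7.3 gives the following.

**Theorem 9.3.** $\mathrm{FO}=\mathrm{All}(\mathrm{MRA})\subsetneq\mathrm{All}(\mathrm{BA})\subsetneq\mathrm{Almost}(\mathrm{BA})\cap\mathrm{Sets}(\mathrm{BA})$.

The first separation cannot be obtained with a single arithmetic difference at the top of the expression.

**Proposition 9.4.** If $E_1,E_2\in\mathrm{MRA}$ and $E_1-E_2$ computes $Q$ almost surely, then $Q\in\mathrm{FO}$.

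*Proof.* Take $\preceq$ linear. By Lemmas 2.2(a) and 5.4, the signed difference of the two cardinalities is $\Pi_t(w)$ for all $w$, where $\Pi$ is a flat program with FO guards. Formula (2) then uses $\preceq$ only through $\sim$, which is equality. So the signs of the coefficients are definable in FO.

Call a monomial $X^e$ of $\Pi_t$ *extreme* if it has maximal degree and, subject to that, maximal $e\cdot e$. Every other monomial $X^{e'}$ of $\Pi_t$ with the same degree satisfies $e\cdot e'<e\cdot e$, because
$$0<|e-e'|^2\le2(e\cdot e-e\cdot e').$$
Thus $X^e$ dominates the top-degree part at the point $(s^{e_i})_i$ for large $s$. By Claim 1, $\Pi_t$ has the sign of the coefficient of $X^e$ on a set of positive density. Hence $t\in Q(I)$ exactly when some extreme monomial has a positive coefficient. The degree is bounded, so this is a first-order condition. ∎

## 10 Conclusions

We determined what arithmetic difference adds to MRA when answers must not depend on duplicates. If selections can compare values, it adds no set query, and it adds no multiset query with provenance polynomials. In that setting, the operators singled out in [4] are complete for two natural notions of coherence. Without comparisons, the multiplicities themselves supply an order or a preorder, and the additional power is exactly that of the corresponding invariant logic.

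For language design, the main lesson concerns the interaction of two operators. Arithmetic difference can count copies, but it cannot compare the numbers of distinct values in two unary relations. Among piecewise polynomial extensions, it gains that ability exactly when a constant multiple of duplicate elimination becomes definable.

## A Proof of claims

### A.1 Signs of polynomials

**Claim 1.** Let $P$ be a finite set of nonzero real polynomials in $n$ variables, and let $M\ge1$ be an integer. Suppose that the top-degree homogeneous parts $p^{\rm top}$, for $p\in P$, are all nonzero at a point $y$ with positive coordinates. Then the set of $u\in(M\mathbb N^+)^n$ at which every $p\in P$ has the sign of $p^{\rm top}(y)$ has positive density. It also contains all positive integer multiples of some point.

*Proof.* By homogeneity we may assume $y\in(0,1)^n$. Choose a compact box $B\subset(0,1)^n$, with $y$ in its interior, on which no $p^{\rm top}$ vanishes. Uniformly for $z\in B$,
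$$p(\lambda z)=\lambda^{\deg p}\big(p^{\rm top}(z)+O(1/\lambda)\big).$$
So there is a $\lambda_0$ such that, for $\lambda\ge\lambda_0$, the set in question contains $\lambda B\cap(M\mathbb Z)^n$.

The size of this intersection is asymptotic to $\operatorname{vol}(B)(\lambda/M)^n$. Taking $\lambda=N$ gives positive density. If $v$ lies in such an intersection and $x\ge1$ is an integer, then $xv\in x\lambda B\cap(M\mathbb Z)^n$. ∎

### A.2 Cylinders with small ties

**Claim 2.** No FO[$\preceq$] sentence is true in $(I_{2n,n},\preceq)$ and false in $(I_{2n+1,n},\preceq)$ for all $n\ge2$.

*Proof.* Let $\mathfrak A$ and $\mathfrak B$ be the ultraproducts of the two sequences over the same nonprincipal ultrafilter. By Łoś's theorem, it suffices to show that they are isomorphic.

Let $\nu$ be the nonstandard integer represented by the sequence $(n)_n$. The sort $J$ is $\{0,\dots,2\nu-1\}$ in $\mathfrak A$ and $\{0,\dots,2\nu\}$ in $\mathfrak B$. The two structures have the same sort $U=\{0,\dots,\nu-1\}$ and the same sort of subsets. In each of them $V=J\times U\times\mathbb Z_2$, and $H,D,K$ are given by the same formulas as before.

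Put $j'=j$ if $j$ is standard, and $j'=j+1$ otherwise. This is an order isomorphism between the two sorts $J$. Put $\eta(j,x)=1$ if $j$ is nonstandard and $x$ is a standard positive integer, and $\eta(j,x)=0$ otherwise. Map $U$ and the subsets identically, and map
$$j\mapsto j',\qquad(j,x,b)\mapsto(j',x,b+\eta(j,x)).$$

This bijection preserves $\mathrm{Ord}$, $\mathrm{In}$, $\mathrm{Cell}$, $K$ and $\preceq$. It preserves $D$ because $j$ and $j+1$ are either both standard or both nonstandard. It preserves $H$ if
$$\varepsilon(j,x)+\varepsilon(j',x)\equiv\eta(j,x)+\eta(j,x+1)\pmod 2,$$
where $x+1$ is taken modulo $\nu$.

For standard $j$, both sides are $0$ modulo $2$. For nonstandard $j$, the indices $j$ and $j'$ have opposite parities, so the left side is $1$ exactly when $x=0$. The right side is also $1$ exactly when $x=0$. Indeed, the step from $0$ to $1$ is the only step of the cycle that enters the standard positive integers, and no step leaves them. ∎
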